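# Limits of scaled relative graph analysis for a single saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled relative graphs (SRGs) of a stable linear time invariant system and of a saturation are known exactly. We ask how well the SRG of their interconnection can be known, for scalar systems built from unit delays and one saturation. For a saturation between two stable causal filters, the graphical product rule overestimates the incremental gain by a factor of at most $\pi^2/4$, and this constant is sharp. No algorithm makes the analysis exact. It is undecidable whether the SRG of
$$y(t)=u(t)-u(t-1)+\sum_{k=0}^{L}G[k]\operatorname{sat}(u(t-k))$$
lies in the closed right half plane, for rational coefficients and a fixed, large $L$. The coefficients for which it does form a convex set that is not semialgebraic. Containment in the closed unit disc is undecidable for a similar system and, with real algebraic coefficients, for the series interconnection.

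## I. Introduction

The Scaled Relative Graph (SRG) of Ryu, Hannah and Yin [1] represents an operator by a subset of the complex plane. Chaffey, Forni and Sepulchre [2], [3] brought it into system theory. They read incremental gain and passivity from the SRG, and found the SRGs of two basic components: a linear time invariant (LTI) system gives the hyperbolic convex hull of its Nyquist diagram, and a saturation gives a disc. For other systems they approximate the SRG from inside by sampling, and from outside by quadratic constraints and interconnection rules. Later work has extended the linear theory [4], [5] and the interconnection rules [6]. One may hope that these approximations can be refined into an exact test, at least when there is only one saturation.

This paper shows that they cannot. We consider scalar systems built from unit delays and one saturation, with no feedback around the saturation. The incremental gain of a series interconnection is always within a sharp factor $\pi^2/4$ of its graphical bound. Nevertheless, both graphical tests of [2], for positivity and for gain, are undecidable. The obstruction concerns SRGs that touch the boundary of the test region, and uses filters of a fixed but very large order.

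The closest earlier results concern stability. Blondel and Tsitsiklis proved that it is NP-hard for systems with one nonlinearity [7], and that boundedness under arbitrary switching is undecidable [8]. Stability is also undecidable for recursions with many saturations [9], for neural network and predictive controllers [10], [11], and, in the sense of uniform stability, for switched systems in continuous time [12]. These results all use a state that is fed back through a nonlinearity or a switch. Without feedback, computing the Lipschitz constant of a finite ReLU network is NP-hard [13], [14], and semidefinite programs give upper bounds for convolutional networks [15]. To our knowledge, undecidability has not been established for a feedforward system with one scalar nonlinearity.

We borrow Paterson's encoding of words by matrices [16]. We also borrow the idea of making a translation invariant energy enforce its own clock and store a computation [17], [18]. The new difficulty is that a scalar filter can only assign one number to each time lag.

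Section II reduces the two graphical tests to linear problems. Section III gives the sharp constant, and Section IV proves undecidability. Section V draws the consequences for sampling, for linear matrix inequalities and for the passivity theorem.

## II. Scaled relative graphs

Signals are real. The SRG of an operator $R$ on $L_2$ consists of the points
$$\frac{\|Ru_1-Ru_2\|}{\|u_1-u_2\|}\,e^{\pm i\angle(u_1-u_2,\;Ru_1-Ru_2)},\qquad u_1\ne u_2 .$$
The incremental gain $\gamma(R)$ is the supremum of their moduli. The SRG lies in the closed right half plane exactly when $R$ is *incrementally positive*, that is, $\langle u_1-u_2,Ru_1-Ru_2\rangle\ge0$ for all inputs. For causal $R$, this is incremental passivity.

Let $D$ be the unit delay and $\Delta=I-D$. A *filter* is an operator $G=\sum_kG[k]D^k$ with real, absolutely summable coefficients. It is causal if $G[k]=0$ for $k<0$. Its adjoint is $G^*$, and $\|G\|$ is the peak of its frequency response. With $\operatorname{sat}(x)=\max(-1,\min(x,1))$, our systems have the form
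$$R=H+G_2\operatorname{sat}G_1,$$
where $H,G_1,G_2$ are causal filters.

Such a system acts separately on the sequences $(u(\tau+k))_{k\in\mathbb Z}$, $0\le\tau<1$. Its gain and positivity are therefore the same on $L_2(\mathbb R)$ and on $\ell_2(\mathbb Z)$, and we work on the latter. For $S\subseteq\mathbb Z$, let $1_S$ be multiplication by the indicator of $S$, and put $R_S=H+G_21_SG_1$.

**Proposition 1.** *Let $G_1\ne0$. Then $\gamma(R)=\sup_S\|R_S\|$, and $R$ is incrementally positive if and only if $\langle v,R_Sv\rangle\ge0$ for all $S$ and $v$.*

*Proof.* We have $\operatorname{sat}x_1-\operatorname{sat}x_2=\delta\cdot(x_1-x_2)$ with $0\le\delta(t)\le1$, and $\delta=\int_0^11_{\{\delta>\theta\}}\,d\theta$. So $Ru_1-Ru_2$ is an average of vectors $R_S(u_1-u_2)$.

Conversely, let $x$ equal $2$ on $[-m,m]\setminus S$ and $0$ elsewhere. For small fixed $\theta>0$, the quotient $(\operatorname{sat}(x+\theta G_1v)-\operatorname{sat}x)/\theta$ tends to $1_SG_1v$ as $m\to\infty$. The frequency response of a nonzero causal filter is nonzero almost everywhere, so $x$ is a limit of signals $G_1u$. Hence $R_Sv$ is a limit of quotients $(R(u+\theta v)-Ru)/\theta$. ∎

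## III. Scaled relative graphs of series interconnections

The product rule for SRGs [1], [3] bounds the gain of $G_2\operatorname{sat}G_1$ by $\|G_1\|\|G_2\|$. We first determine how much a better method could gain.

**Theorem 1.** *For all causal filters $G_1,G_2$,*
$$\frac4{\pi^2}\|G_1\|\|G_2\|\le\gamma(G_2\operatorname{sat}G_1)\le\|G_1\|\|G_2\|.$$
*The constant $4/\pi^2$ cannot be increased, even for polynomials in $D$.*

*Proof.* The upper bound is immediate. By Proposition 1, the gain is the supremum of $\sum_t(x(t)y(t))_+$ over $x=G_1v$ and $y=G_2^*w$ with $\|v\|=\|w\|=1$.

Let $\omega_1,\omega_2\in(0,\pi)$ and $2\pi$ be rationally independent. The mean of $(\cos\theta_1\cos\theta_2)_+$ on the torus is $2/\pi^2$. By Weyl's theorem, sinusoids $x,y$ of frequencies $\omega_1,\omega_2$ satisfy
$$\sum_{t\in W}(x(t)y(t))_+=\Big(\frac4{\pi^2}+o(1)\Big)\|1_Wx\|\,\|1_Wy\|\tag{1}$$
on windows $W$ of length $m\to\infty$, uniformly in their phases. Taking long truncated sinusoids for $v$ and $w$, with each $\omega_i$ near the peak of $G_i$, gives the lower bound.

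For sharpness, take $G_i=\frac2n\sum_{k=0}^{n-1}\cos(\omega_ik)D^k$, so that $\|G_i\|\to1$ as $n\to\infty$. Then $x(t)=\operatorname{Re}(e^{i\omega_1t}\alpha(t))$, where
$$\alpha(t)=\frac2n\sum_{k=0}^{n-1}e^{-i\omega_1(t-k)}v(t-k),\qquad\|\Delta\alpha\|\le\frac4n .$$
Freezing $\alpha$ on consecutive windows of length $m$ changes $x$ by $O(m/n)$ in norm. The same holds for $y$. Apply (1) on each window and sum with the Cauchy–Schwarz inequality. Letting $n\to\infty$, and then $m\to\infty$, shows that the gain tends to $4/\pi^2$. ∎

## IV. Undecidable scaled relative graphs

The following theorem is the main result.

**Theorem 2.** *There is an integer $L$ for which each of the following problems is undecidable. In each, $G$ and $F$ are polynomials in $D$ of degree at most $L$.*

1. *Given $G$ with rational coefficients, does the SRG of $\Delta+G\operatorname{sat}$ lie in the closed right half plane?*
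2. *Given $G$ with rational coefficients, does the SRG of $\frac12(I+D)+G\operatorname{sat}$ lie in the closed unit disc?*
3. *Given $G$ and $F$ with real algebraic coefficients, where $F$ has no zero in the closed unit disc, does the SRG of $G\operatorname{sat}F^{-1}$ lie in the closed unit disc?*

With only the filter $G$, these questions are elementary. Indeed, $\gamma(G\operatorname{sat})=\|G\|$, and taking $S=\{0\}$ in Proposition 1 shows that $G\operatorname{sat}$ is incrementally positive only when $G$ is a nonnegative constant.

In the proof, the gaps between successive points of $S$ spell a word. A set that spells no word pays a penalty. On a set that does, the quadratic form in the test evaluates a product of matrices.

### A. Products of matrices

An *instance* is a list $B_1,\dots,B_7,E$ of real $3\times3$ matrices of norm at most one, with $E$ symmetric. Let $e=(1,0,0)^\top$. The instance is *nonnegative* if
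$$q^\top Eq\ge0\quad\text{for all }q=B_{i_m}\cdots B_{i_1}e,\ m\ge1 .$$

**Proposition 2.** *Nonnegativity of rational instances is undecidable.*

*Proof.* Given seven pairs of words $(a_i,b_i)$ over $\{1,2\}$, it is undecidable whether $a_{i_1}\cdots a_{i_m}=b_{i_1}\cdots b_{i_m}$ for some nonempty sequence of indices [19]. Let $[a]$ be the value of $a$ in base three, which determines $a$. As in [16], put
$$B_i(s,x,y)=(s,\ 3^{|a_i|}x+[a_i]s,\ 3^{|b_i|}y+[b_i]s).$$
Let $E$ be the form $(x-y)^2-s^2$. Then $q^\top Eq<0$ exactly when the two concatenations agree. Positive scaling gives norms at most one. ∎

A *sentence* is a two-sided sequence of symbols
$$(\alpha_j)=\cdots\uparrow\uparrow i_1\cdots i_m\,\#\downarrow\downarrow\cdots,\qquad m\ge1,$$
with the last $\uparrow$ at $j=0$. For small $\eta>0$, let $A_i=\eta B_i$ and $V(z;Y)=z^\top((I-Y)^{-1}-I)z$. Each symbol has a quadratic cost in $z',z\in\mathbb R^3$ and $p\in\mathbb R$:
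$$\begin{aligned}
c_\uparrow&=|z-\eta pe|^2,\qquad c_\downarrow=|z+\eta pe|^2,\qquad c_\#=|z|^2+V(z';\eta E),\\
c_i&=|z|^2-|z'|^2+(z'-A_i^\top z)^\top(I-A_i^\top A_i)^{-1}(z'-A_i^\top z).
\end{aligned}$$
Given a sentence, put $E_m=\eta E$ and $E_{j-1}=A_{i_j}^\top E_jA_{i_j}$ for $1\le j\le m$. Put $E_j=0$ for $j<0$ and $j>m$. Adding a storage term to each cost gives
$$\tilde c_j=c_{\alpha_j}(z_{j-1},z_j,p_j)+V(z_j;E_j)-V(z_{j-1};E_{j-1}).$$

**Proposition 3.** *The coefficients of $c_{\alpha_j}-|z_j|^2$ and $\tilde c_j-|z_j|^2$ are $O(\eta)$, uniformly over instances and sentences. Moreover,*
$$\min_{z_j}\tilde c_j=0\quad(j\ne0),\qquad\min_{z_0}\tilde c_0=\eta^{2m+3}p_0^2\,q^\top Eq,$$
*where $q=B_{i_m}\cdots B_{i_1}e$.*

*Proof.* The first claim follows from $\|A_i\|,\|E_j\|\le\eta$. For $1\le j\le m$, use the identity
$$\min_z\big[(z'-A^\top z)^\top\Sigma_1^{-1}(z'-A^\top z)+z^\top\Sigma_2^{-1}z\big]=z'^\top(\Sigma_1+A^\top\Sigma_2A)^{-1}z'$$
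with $A=A_{i_j}$, $\Sigma_1=I-A^\top A$ and $\Sigma_2=I-E_j$. Here $\Sigma_1+A^\top\Sigma_2A=I-E_{j-1}$, so the minimum of $\tilde c_j$ is zero. For $j=0$, completing the square gives $\eta^2p_0^2e^\top E_0e$. For the remaining $j$, $\tilde c_j$ is $|z_j|^2$ or $|z_j\pm\eta p_je|^2$. ∎

### B. Sentences on the time axis

Each symbol will occupy a *block* of twelve *sites*. Form a directed graph with vertices $(\alpha,\alpha',r)$, where $\alpha\alpha'$ occurs in some sentence and $r\in\mathbb Z/48\mathbb Z$. Its edges are
$$\begin{aligned}
(\alpha,\alpha',r)&\to(\alpha,\alpha',r+1)&&\text{if }12\nmid r+1,\\
(\alpha,\alpha',r)&\to(\alpha',\alpha'',r+1)&&\text{if }12\mid r+1.
\end{aligned}$$
Paths may repeat edges. Every finite path extends to a two-sided path that spells a sentence.

Let $\nu$ be the number of paths with between $1$ and $23$ edges, and put $M=2\nu+12$. Number the edges from $1$, and give edge $i$ the *length* $3N+4^iM$. Here $N$ is a fixed multiple of $M$ with $4^iM\le N/100$ for every edge. Put $L=150N$. These choices do not depend on the instance, and they have three consequences.

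- **(F1)** The length of a path with $k$ edges is a multiple of $M$ in $[3kN,3.01kN]$.
- **(F2)** A path with at most $23$ edges is determined, among all paths, by its length. The size of the length gives the number of edges, base four expansion gives the edges, and the residues $r$ give their order.
- **(F3)** A sum of at most three edge lengths determines those edges, with multiplicity.

Let $\Lambda_k$ be the set of lengths of paths with $k$ edges, and $\Lambda=\bigcup_{k\ge1}\Lambda_k$. Let $\ell_1,\dots,\ell_\nu$ be the elements of $\Lambda_1\cup\dots\cup\Lambda_{23}$. Let $\chi$ be the indicator of $\Lambda_1\cup\Lambda_2\cup\Lambda_3$. This last set has even cardinality, since adding $24$ to $r$ pairs off the paths.

A *layout* places the sites of a path spelling a sentence at integer times $t_n$, with each gap $g_n=t_n-t_{n-1}$ equal to the length of the corresponding edge. Block $j$ consists of the sites $12j,\dots,12j+11$. For $\varphi\in\ell_2$ indexed by sites, and $\sigma>0$, put $\xi_n=\varphi_n-\varphi_{n-1}$ and
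$$T(\varphi)=\sum_n\frac{\xi_n^2}{g_n}+\sigma\sum_n\sum_{k=1}^3(\varphi_{n+k}-\varphi_n)^2 .$$
Let $T_j$ be the sum of those terms that involve only block $j$.

**Proposition 4.** *Fix rational $\sigma,\theta>0$. There is an even function $\kappa$, supported on $\{\pm\ell_i\}$ and bounded by $\theta$, whose values are fixed rational functions over $\mathbb Q$ of the entries of the instance, with the following properties. On a layout, write $K(\varphi)=\sum_{n,n'}\kappa(t_n-t_{n'})\varphi_n\varphi_{n'}$.*

*(a) If the instance is nonnegative, then on every layout $K=\sum_jK_j$, where $K_j$ is a quadratic form on blocks $j-1$ and $j$, has coefficients bounded by $\theta$, and satisfies $T_j+K_j\ge0$.*

*(b) Otherwise, $T(\varphi)+K(\varphi)<0$ for some layout and some finitely supported $\varphi$.*

*Proof.* Divide each block into four consecutive triples. The increments between its triples have indices in $\mathcal N_j=12j+\{3,6,9\}$. No term of $T_j$ contains two of them. For $n\in\mathcal N_j$, put $h_n=1/g_n+6\sigma$ and
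$$x_n=\xi_n+\frac\sigma{h_n}(\xi_{n-2}+3\xi_{n-1}+3\xi_{n+1}+\xi_{n+2}).$$
Completing squares gives
$$T_j=\sum_{n\in\mathcal N_j}h_nx_n^2+T_j',$$
where $T_j'$ depends only on the eight increments inside the triples. Since $T_j'$ is the minimum of $T_j$ over the other three increments, it is at least $1/(4N)$ times the sum of the squares of these eight.

Choose rational numbers $b_n$ close to $\sqrt{h_n}$, depending only on the edge entering site $n$. Put $z_j=(b_nx_n)_{n\in\mathcal N_j}$ and $p_j=\varphi_{12j}$. Consider the form
$$K'=\sum_j\Big(c_{\alpha_j}(z_{j-1},z_j,p_j)-\sum_{n\in\mathcal N_j}h_nx_n^2\Big).$$
Its coefficients are as small as we wish if $\eta$ and the numbers $|b_n^2-h_n|$ are small. We fix these, with $\eta$ rational, independently of the instance.

A form defined by lags has a constant diagonal, so we remove the diagonal of $K'$. Let $d_n$ be its coefficient of $\varphi_n^2$, and let $n',n''$ be the other sites in the triple of $n$. Put
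$$U_j=\sum_{n\text{ in block }j}d_n(\varphi_n-\varphi_{n'})(\varphi_n-\varphi_{n''}),\qquad K=K'-\sum_jU_j .$$
Then $K$ has zero diagonal. For $n_1<n_2$, its coefficient of $\varphi_{n_1}\varphi_{n_2}$ vanishes if $n_2-n_1>23$. Otherwise this coefficient depends only on the path from $n_1$ to $n_2$, because each vertex records its own symbol and the next one. By (F2), we may define $\kappa(t_{n_2}-t_{n_1})$ to be half of it.

The storage terms telescope, so $K=\sum_jK_j$ with
$$K_j=\tilde c_j-\sum_{n\in\mathcal N_j}h_nx_n^2-U_j,\qquad T_j+K_j=\tilde c_j+(T_j'-U_j).$$
The form $U_j$ involves only increments inside triples, so $T_j'-U_j\ge0$ when the $d_n$ are small. Proposition 3 now gives (a).

For (b), take a sentence with $q^\top Eq<0$. Let $\varphi$ be constant on each triple and across each boundary between blocks. Then $x_n=\xi_n$ for $n\in\mathcal N_j$, and $T+K=\sum_j\tilde c_j$. Set $p_0=1$, and let every $z_j$ minimize $\tilde c_j$, working outwards from block $0$. In the two tails,
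$$p_{j+1}=(1+\eta/b_{12j+3})p_j\quad(j<0),\qquad p_{j+1}=(1-\eta/b_{12j+3})p_j\quad(j>m+1).$$
For small $\eta$, the sequence $\varphi$ therefore decays geometrically in both directions. It satisfies $T+K=\tilde c_0<0$, and so does a sufficiently long truncation. ∎

### C. Arbitrary saturation patterns

We now allow sets $S$ that do not come from layouts. Let $J=J^*$ and $Z$ be filters supported on $[-L,L]$. We say that $(J,Z)$ *encodes* the instance with tolerance $\varepsilon$ if, for some $\sigma$ and some $\kappa$ from Proposition 4 with $\theta\le\varepsilon\sigma$, the following hold.

- **(E1)** $Z[\ell]=0$ when $\ell=0$ or $|\ell|\in\Lambda$.
- **(E2)** $J[0]=6\sigma$, and $J[\ell]=\kappa(\ell)-\sigma\chi(\ell)$ for $\ell\in\Lambda$.
- **(E3)** $J[\ell]\ge5L\sigma$ for $0<\ell<2N$, and $J[\ell]\ge-\varepsilon\sigma$ for all other positive $\ell\notin\Lambda$.
- **(E4)** $|J[\ell]|\le\varepsilon$, $|Z[\ell']|\le\varepsilon$ and $|J[\ell]Z[\ell']|\le\varepsilon\sigma$ for all $\ell,\ell'$.

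Call $(S,w,f)$ *admissible* if $S$ is finite, $w$ is finitely supported, $f$ is supported on $S$, and $w=f+Zf$ on $S$. Put
$$Q=\|\Delta w\|^2+\langle f,Jf\rangle .$$

**Proposition 5.** *There is $\varepsilon>0$, independent of the instance, with the following property. If $(J,Z)$ encodes the instance with tolerance $\varepsilon$, then $Q\ge0$ for all admissible $(S,w,f)$ if and only if the instance is nonnegative.*

*Proof.* Suppose that the instance is not nonnegative, and take $\varphi$ from Proposition 4(b). Let $S$ be a finite run of the times $t_n$ covering its support. Let $w$ interpolate the values $w(t_n)=\varphi_n$ linearly, and let $f=1_Sw$. This choice is admissible by (E1), and $Q=T+K<0$ by (E2).

Now suppose that the instance is nonnegative, and let $(S,w,f)$ be admissible with $S\ne\emptyset$. Below, $C$ denotes constants depending only on $L$.

Call $s\in S$ *crowded* if another point of $S$ is at distance less than $2N$. Call it a *defect* if it is crowded, or if one of the six sets $s\pm\Lambda_k$, $k=1,2,3$, misses $S$. The largest point of $S$ is a defect. Let $\omega(t)=8^{-d(t)}$, where $d(t)$ is the distance to the nearest defect, and put
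$$\Omega=\sum_{\text{defects }s}w(s)^2,\qquad\Gamma=\sum_t\omega(t)(\Delta w)(t)^2,\qquad\Theta=\sum_t\omega(t)w(t)^2 .$$
If an integer $t$ is not a defect, choose $t'=t\pm1$ with $d(t')=d(t)-1$. Then
$$\omega(t)w(t)^2\le\tfrac14\omega(t')w(t')^2+2\omega(t)(w(t)-w(t'))^2 .$$
Each $t'$ is used at most twice, and each adjacent pair at most once. Summing gives
$$\Theta\le2\Omega+4\Gamma.\tag{2}$$

*Step 1: between defects, $S$ follows a layout.* A *chain* is a maximal run of successive points of $S$ containing no defect. Let $s'$ follow $s$ in a chain, and take $s''\in S\cap(s+\Lambda_1)$. Then $s+2N\le s'\le s''\le s+3.01N$. Since $s'$ is not crowded, $s'=s''$. Thus the gaps of a chain are edge lengths.

For $k=2,3$, the point $k$ steps along the chain and a point of $S\cap(s+\Lambda_k)$ are less than $2N$ apart, by (F1). They too coincide. By (F3), any two or three successive edges of the chain form a path in some order. The residue $r$ therefore changes by $\pm1$ from each edge to the next. The sign cannot change, because three edges of a path have different residues. So the chain is part of a layout, or of its mirror image.

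Call $s,t\in S$ a *bad pair* if $0<|s-t|\le L$ and $|s-t|\notin\Lambda$. We have shown that the closed interval between a bad pair contains a defect. In particular, $\omega\ge8^{-L}$ on that interval.

*Step 2: removing $Z$.* Put $\varphi=1_Sw$, and let $S'$ be the set of points in bad pairs. By (E1), $f-\varphi=-1_{S'}Z1_{S'}f$. For small $\varepsilon$, this gives
$$\|f-\varphi\|\le2\|Z\|\,\|1_{S'}\varphi\|\le C\|Z\|\sqrt\Theta .$$
Also $\|1_{S'}J\varphi\|\le C\|J\|\sqrt\Theta$. By (E4),
$$\langle f,Jf\rangle\ge\langle\varphi,J\varphi\rangle-C\varepsilon\sigma\Theta.\tag{3}$$

*Step 3: defects pay a penalty.* Regard $\kappa$ as a filter. Put $J_0=J-\kappa$ and $\rho(s)=\sum_{t\in S}J_0[t-s]$. With sums over $S$,
$$\langle\varphi,J_0\varphi\rangle=\sum_s\rho(s)w(s)^2-\sum_{s<t}J_0[t-s](w(t)-w(s))^2 .$$
In the second sum, all nonzero terms come from bad pairs or from lags with $\chi=1$. Its contribution is at least $\mathcal B-C\varepsilon\Gamma$, where
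$$\mathcal B=\sigma\sum_{s<t}\chi(t-s)(w(t)-w(s))^2 .$$

Let $n_0(s)$ count those of the six sets $s\pm\Lambda_k$ that miss $S$. Let $n_1(s)$ count the crowded points within distance $L$ of $s$. If one of the six sets contains several points of $S$, they are all crowded. The six sets thus contain at most $6-n_0(s)+n_1(s)$ points of $S$, and
$$\rho(s)\ge\sigma n_0(s)-\sigma n_1(s)+5L\sigma\,\mathbf 1[s\text{ crowded}]-C\varepsilon\sigma\omega(s).$$
The inequality $w(s)^2\le2w(t)^2+2(w(s)-w(t))^2$ gives
$$\sum_sn_1(s)w(s)^2\le(4L+2)\sum_{t\text{ crowded}}w(t)^2+C\Gamma .$$
Since $5L\ge4L+3$ and $\sigma\le\varepsilon$, we obtain
$$\langle\varphi,J_0\varphi\rangle\ge\mathcal B+\sigma\Omega-C\varepsilon\Gamma-C\varepsilon\sigma\Theta.\tag{4}$$

*Step 4: the chains.* Extend each chain to a layout, reflecting time if necessary. Sum the forms $K_j$ over all chains, and over those $j$ for which blocks $j-1$ and $j$ lie in the chain. A point of $S$ farther than $L$ from every defect has at least $24$ points of its chain on each side. So this sum has the same coefficients as $\langle\varphi,\kappa\varphi\rangle$, except at pairs whose members are both within $L$ of a defect. The two forms differ by at most $C\varepsilon\sigma\Theta$.

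Proposition 4(a) gives two bounds: $K_j\ge-T_j$, and $K_j\ge-C\varepsilon\sigma\sum w^2$, with the sum over the sites of the two blocks. Let $\omega_j$ be the maximum of $\omega$ on the time span of block $j$. Average the two bounds with weights $1-\omega_j$ and $\omega_j$, and sum:
$$\langle\varphi,\kappa\varphi\rangle\ge-\sum(1-\omega_j)T_j-C\varepsilon\sigma\Theta .$$
By the Cauchy–Schwarz inequality, $\xi_n^2/g_n$ is at most the sum of $(\Delta w)^2$ over the gap. The other terms of $T_j$ are terms of $\mathcal B$, and the spans of the blocks are disjoint. Hence
$$\langle\varphi,\kappa\varphi\rangle\ge-\|\Delta w\|^2+\Gamma-\mathcal B-C\varepsilon\sigma\Theta.\tag{5}$$

Combining (3), (4) and (5) gives $Q\ge\Gamma+\sigma\Omega-C\varepsilon\Gamma-C\varepsilon\sigma\Theta$. By (2), this is nonnegative for small $\varepsilon$. ∎

### D. Construction of the filters

Fix a rational $\varepsilon$ as in Proposition 5. It remains to express each test in Theorem 2 as the inequality $Q\ge0$. By continuity, Proposition 1 need only be tested on finitely supported inputs to the saturation. The parameters $\mu,\tau,\lambda$ below are positive rational constants, independent of the instance.

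*Proof of Theorem 2, part 1.* For a filter $Y$, write $\Phi_Y=\Delta^*\Delta Y^*Y$. Put
$$P=\sum_{k=1}^{2N}(2N-k)D^k+\mu\sum_{i=1}^\nu D^{2i+1}.$$
Direct calculation gives $\Phi_P[\ell]=-\ell+O(\mu)$ for $0<\ell<2N$, and $\Phi_P[\ell]=0$ for $\ell\ge2N$. It also gives
$$\Delta^*\Delta P=-(2N-1)I+2ND-D^{2N}+\mu\sum_{i=1}^\nu(2D^{2i+1}-D^{2i}-D^{2i+2}).\tag{6}$$
Fix $\mu\le\varepsilon/2$ so small that $\Phi_P[\ell]\le-1/2$ for $0<\ell<2N$. Put
$$Y_1=\frac\tau{2N}\sum_\ell\chi(\ell)D^{\ell+1},\qquad Y_2=\sum_{i=1}^\nu y_iD^{\ell_i+2i+1},\qquad X=\lambda(P+Y_1+Y_2).$$

A term $yD^k$ of $Y_1$ or $Y_2$ interacts with $P$ to contribute $y(\Delta^*\Delta P)[k-\ell]$ to $\lambda^{-2}\Phi_X[\ell]$, for $\ell>0$. Terms in different odd residue classes modulo $M$ do not interact at multiples of $M$. So (6) gives, for $\ell\in\Lambda$,
$$\lambda^{-2}\Phi_X[\ell]=\tau\chi(\ell)+\Phi_{Y_1}[\ell]+2\mu\sum_iy_i\mathbf 1[\ell=\ell_i].$$
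Take $\sigma=\lambda^2\tau$ and $\theta=\lambda^2\tau^2$ in Proposition 4, and set
$$y_i=-\frac{\lambda^{-2}\kappa(\ell_i)+\Phi_{Y_1}[\ell_i]}{2\mu}=O(\tau^2).$$
Finally, put
$$2a=6\sigma+\Phi_X[0],\qquad J=2aI-\Phi_X,\qquad Z=X .$$

Condition (E1) holds by the choice of supports. Condition (E2) holds because $\Phi_{Y_1}$ is supported on $[-7N,7N]$, where every element of $\Lambda$ is one of the $\ell_i$. For $0<\ell<2N$, we have $J[\ell]\ge\lambda^2(1/2-O(\tau))$. For the other positive $\ell\notin\Lambda$, the signs in (6) give $J[\ell]\ge-\lambda^2(\mu\tau+O(\tau^2))$. So (E3) and $\theta\le\varepsilon\sigma$ hold once $\tau$ is small. Since $J=O(\lambda^2)$ and $Z=O(\lambda)$, (E4) holds once $\lambda$ is small.

Let $G=aI+\Delta^*\Delta X$. It is causal because $X$ is strictly causal, and its degree is less than $L$. For $R=\Delta+G\operatorname{sat}$, put $f=1_Sv$ and $w=v+Xf$. Using $\Delta+\Delta^*=\Delta^*\Delta$,
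$$2\langle v,R_Sv\rangle=\|\Delta v\|^2+2\langle\Delta v,\Delta Xf\rangle+2a\|f\|^2=Q .$$
Here $(S,w,f)$ is admissible, and every admissible choice arises in this way, from $v=w-Xf$. By Propositions 1 and 5, $R$ is incrementally positive exactly when the instance is nonnegative. The coefficients of $G$ are rational functions over $\mathbb Q$ of the instance, so Proposition 2 completes the proof. ∎

*Proof of part 2.* Add $\lambda\sum_{k=1}^4r_kD^{2\nu+2k+1}$ to the filter $X$ above, with $|r_k|\le\tau^2$. These terms occupy new odd residue classes. They leave $\Phi_X$ unchanged on $\Lambda$, preserve the estimates, and increase $a$ by $\lambda^2\sum r_k^2$. Every positive rational is a sum of four rational squares. We can therefore compute rational $r_k$ and $\beta>0$ with $1+a/2=\beta^{-2}$.

Let $H=(I+D)/2$ and $b=1-1/\beta$. Keep the formula for $J$, and put $Z=-HX$. Since $X$ vanishes on $\Lambda$ and on $\Lambda-1$, the pair $(J,Z)$ encodes the instance. Define
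$$G_0=bH+\tfrac14\Delta^*\Delta DX,\qquad G=\beta G_0,\qquad W=bI+Z .$$
The relations $H^*H=I-\frac14\Delta^*\Delta$ and $H^*D=H$ give
$$H^*G_0=bI-\tfrac14\Delta^*\Delta W,\qquad\Phi_W+4G_0^*G_0=4b^2I+\Phi_X .$$
For $R=H+G\operatorname{sat}$, put $f=\beta1_Sv$ and $w=v+Wf$. Then
$$4(\|v\|^2-\|R_Sv\|^2)=\|\Delta w\|^2-\Big(\frac{8b}\beta+4b^2\Big)\|f\|^2-\langle f,\Phi_Xf\rangle=Q,$$
because $-8b/\beta-4b^2=4(\beta^{-2}-1)=2a$. On $S$ we have $w=f+Zf$, and every admissible choice arises from $v=w-Wf$. We conclude as before. ∎

*Proof of part 3.* We now use symmetric filters. Let $P_0[\ell]=(2N-|\ell|)_+^2$. List the lags with $\chi=1$ in increasing order, and group them in consecutive pairs. For $\ell$ between the members of a pair, let $P_1[\pm\ell]=-\min(2,d)$, where $d$ is the distance to the nearer member. Let $P_1$ vanish elsewhere. At positive lags:

- $-\Delta^*\Delta P_0$ is $2$ below $2N$, is $1$ at $2N$, and vanishes beyond.
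- $-\Delta^*\Delta P_1$ is $-1$ where $\chi=1$, is $1$ two steps inside each end of a pair, and vanishes elsewhere.

Take $\tau=1/(5L)$, and put
$$Y=P_0+\tau P_1+\sum_iy_i(D^{\ell_i+1}+D^{-\ell_i-1}),\qquad X=\lambda Y,\qquad\beta=1+X[0]=1+4N^2\lambda .$$
Let $\sigma=\lambda\tau/\beta^2$ and $\theta=\lambda^2$. Define
$$J=\beta^{-2}(aI-\Delta^*\Delta X-\Phi_X),\qquad Z=(X-X[0]I)/\beta,$$
with $a$ chosen so that $J[0]=6\sigma$. Condition (E1) holds. At the lags $\ell_i$, condition (E2) reads
$$y_i=\lambda\Phi_Y[\ell_i]+\beta^2\kappa(\ell_i)/\lambda.\tag{7}$$
On the cube $\max|y_i|\le1$, the right side is $O(\lambda)$. For small $\lambda$, Brouwer's theorem gives a solution in the cube, necessarily of size $O(\lambda)$. The equations are polynomial over $\mathbb Q$, so quantifier elimination over the reals computes an algebraic solution.

The other elements of $\Lambda$ are at least $72N$. Since $\ell_i\le69.23N$, only two kinds of product in $\Phi_Y$ reach that far: a term $D^{\ell_i+1}$ with $\Delta^*\Delta P_1$, and two such terms with $\Delta^*\Delta$. These fall in the residue classes $\pm1,2,3$ modulo $M$. Hence (E2) holds on all of $\Lambda$.

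Next, $\beta^2J[\ell]=2\lambda+O(\lambda^2)$ for $0<\ell<2N$, and $J[\ell]\ge-O(\lambda^2)$ at the other positive $\ell\notin\Lambda$. Both $J$ and $Z$ are $O(\lambda)$. So (E3), (E4) and $\theta\le\varepsilon\sigma$ hold for small $\lambda$.

Let $\Psi=aI+\Delta^*\Delta X$. We have $a=\lambda(8N-2+6\tau)+O(\lambda^2)$. The filter $\Delta^*\Delta P_0$ is positive semidefinite, because its coefficients sum to zero and are nonpositive away from lag $0$. Also $\|\Delta^*\Delta P_1\|\le4\nu<N$. Thus $\Psi$ is strictly positive for small $\lambda$. The Fejér–Riesz theorem gives real polynomials $G,F$ in $D$, of degree at most $L$ and without zeros in the closed unit disc, such that
$$G^*G=\Psi,\qquad F^*F=\Psi+\Delta^*\Delta .$$
Their coefficients are algebraic and can be computed.

For $R=G\operatorname{sat}F^{-1}$, put $x=F^{-1}v$, $h=1_Sx$, $f=\beta h$ and $w=x+Xh$. Then
$$\|v\|^2-\|R_{\mathbb Z\setminus S}\,v\|^2=\|\Delta x\|^2+2\langle\Psi x,h\rangle-\langle h,\Psi h\rangle=Q .$$
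Again $w=f+Zf$ on $S$, and every admissible choice arises, from $x=w-Xf/\beta$. Propositions 1, 2 and 5 complete the proof. ∎

## V. System analysis with one saturation

Throughout this section, $R=\Delta+G\operatorname{sat}$, where $G$ is a polynomial of degree at most $L$. We first show that sampling locates the left edge of the SRG to any prescribed accuracy.

Let $r_\infty$ be the infimum of the real part of the SRG. Let $r_m$ be the same infimum over pairs of input sequences that differ only within $m$ consecutive instants. By the proof of Proposition 1, $r_m$ is the smallest eigenvalue among the symmetric parts of $2^m$ explicit $m\times m$ matrices.

**Proposition 6.** *For every $m\ge1$,*
$$r_\infty\le r_m\le r_\infty+\frac1m\Big(1+\sum_kk|G[k]|\Big).$$

*Proof.* The first inequality is immediate. Partition $\mathbb Z$ into windows $W$ of length $m$. The quadratic form of $\sum_W1_WR_S1_W$ is at least $r_m\|v\|^2$. Averaging over the $m$ translates of the partition multiplies the $k$th diagonal of $R_S$ by $(1-k/m)_+$. This average differs from $R_S$ in norm by at most the stated error. ∎

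A failure of incremental positivity is therefore always found by sampling. However, the search cannot be given a stopping rule.

**Corollary 1.** *For rational $G$, no computable function $m(G)$ has the property that $r_\infty<0$ implies $r_{m(G)}<0$. Moreover, any algorithm that certifies only incrementally positive systems of this form fails to certify some of them.*

*Proof.* Such a function would decide the first problem of Theorem 2. So would an algorithm that certifies exactly the positive systems, run alongside the search for an $m$ with $r_m<0$. ∎

This applies to every effectively generated hierarchy of multipliers, storage functions or semidefinite programs. For LTI systems, the positive real lemma expresses positivity as a linear matrix inequality. The next result rules out an analogue with one saturation, even if arbitrary real constants and auxiliary variables are allowed.

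**Corollary 2.** *The set of $(G[0],\dots,G[L])\in\mathbb R^{L+1}$ for which $R$ is incrementally positive is closed and convex, but not semialgebraic. In particular, it is not a projection of the feasible set of a finite linear matrix inequality.*

*Proof.* By Proposition 1, the set is an intersection of closed half spaces. Take every $B_i(s,x,y)=\frac12(s,x+s,y)$. For $\zeta\in\mathbb R$, let $E$ be the form
$$\frac{(x-\zeta s)^2-s^2/16}{2+\zeta^2}.$$
A product of length $m$ sends $e$ to $2^{-m}(1,m,0)^\top$. The instance is thus nonnegative exactly when $|\zeta-m|\ge1/4$ for every integer $m\ge1$. This set of $\zeta$ has infinitely many components, so it is not semialgebraic. By the proof of Theorem 2, part 1, it is the preimage of the set in question under a rational map. ∎

Finally, consider the incremental passivity theorem, which is proved graphically in [2]. It gives a sufficient condition for a feedback loop to be incrementally positive. No decidable condition is both necessary and sufficient.

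**Corollary 3.** *Let $H_1$ be the accumulator $\Delta^{-1}$, regarded as a relation, and let $H_2=G\operatorname{sat}$ with $G$ rational. It is undecidable whether the negative feedback interconnection of $H_1$ and $H_2$ is an incrementally positive relation.*

*Proof.* The interconnection is $(H_1^{-1}+H_2)^{-1}=R^{-1}$, and inversion preserves incremental positivity in both directions. ∎

## VI. Conclusions

The exact SRGs of an LTI system and of a saturation do not lead to an exact test for their interconnections. In series, the graphical gain bound can be improved by a factor of at most $\pi^2/4$. Deciding whether the SRG lies in a closed half plane or disc is impossible, even with scalar signals, finite memory and one saturation.

Two questions remain open here. Our filters are rational in the delay, so the theorem covers finite dimensional systems in discrete time and delay systems in continuous time. It does not cover rational transfer functions in continuous time. The order $L$ is also enormous, and the smallest order at which exact analysis fails is unknown.
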